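\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Braverman--Rodkina Theorem\\ on Noisy Prediction-Based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noisy Prediction-Based Control replaces the equation $x_n=f(x_{n-1})$ by $x_n=(1-\beta_n)f(x_{n-1})+\beta_nx_{n-1}$, where the controls $\beta_n=\alpha+\ell\xi_n\in[0,1)$ are independent and identically distributed. For a continuous population map $f$ with a unique positive equilibrium $K$, Braverman and Rodkina proved that every positive solution tends to $K$ almost surely, provided that solutions near $K$ alternate sides and contract in the logarithmic mean, and that the control exceeds the deterministic threshold of global stability with positive probability. We give a self-contained proof of about one page. It applies the maximum principle to the probability of non-convergence and needs no convergence theorem for the deterministic equation. The same argument yields their results for unimodal maps with a negative Schwarzian derivative and $f'(K)<-1$. For these maps, any small nondegenerate bounded noise with zero mean, symmetric or not, lowers the mean control needed for stabilization.
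\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Consider the difference equation
\begin{equation}
\label{eq:orig}
x_n=f(x_{n-1}),\quad n\in\mathbb N,\quad x_0>0,
\end{equation}
in which $f$ is continuous and positive on $(0,\infty)$, with a graph lying above the diagonal to the left of a point $K>0$ and below it to the right. A standard example is the Ricker map, whose equilibrium $K$ loses stability at large growth rates. Prediction-Based Control (PBC), which goes back to Ushio and Yamamoto \cite{UY}, damps the oscillations by making only a part of each step:
\begin{equation}
\label{eq:det}
x_n=(1-\alpha)f(x_{n-1})+\alpha x_{n-1},\quad \alpha\in[0,1).
\end{equation}
By Coppel's theorem \cite{Coppel}, global stability of $K$ for \eqref{eq:det} is governed by the absence of two-cycles, and this leads to a threshold $\underline\beta_*$ for the control. Liz and Franco \cite{LF}, extending Singer's result \cite{Singer}, showed that the local and the global thresholds agree for a class of unimodal maps with a negative Schwarzian derivative.

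Braverman and Rodkina \cite{BR} studied the equation
\begin{equation}
\label{eq:stoch}
x_n=(1-\beta_n)f(x_{n-1})+\beta_nx_{n-1},\quad \beta_n=\alpha+\ell\xi_n,\quad x_0>0,
\end{equation}
with bounded independent identically distributed $\xi_n$. Their main theorem \cite[Theorem 3]{BR} has local hypotheses, under which solutions near $K$ alternate sides and contract in the logarithmic mean, and a global one, under which $\beta_n>\underline\beta_*$ with positive probability. The conclusion is that $x_n\to K$ almost surely for every $x_0>0$, although $\alpha$ is below the threshold. The aim of the present paper is a simpler proof of this theorem, with no additional hypothesis.

The proof in \cite{BR} follows a solution on its way to $K$. It bounds the time needed to enter a trapping interval (Lemma 6 there). Starting from Coppel's theorem, it then establishes convergence, with an estimate of the entrance time, for variable deterministic controls above the threshold (Lemmas 7, 8 and Theorem 1). The Borel--Cantelli Lemma supplies a long run of such controls at a random moment, and the local estimate is restarted after this run, separately for each value of the moment. We know of no other proof, and a later paper on the planar Ricker system \cite{BRplanar} keeps the same scheme. There are also general results which deduce almost sure convergence from local attraction and uniform accessibility, see Bena\"im and Schreiber \cite[Corollary 4.1]{BS} and Schreiber \cite{Schreiber}. In them accessibility is assumed, so the global part of the problem for \eqref{eq:stoch} would remain to be solved.

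We look instead at the probability $q(x)$ that the solution starting at $x$ fails to converge to $K$. The proof consists of three observations.
\begin{enumerate}
\item The local hypotheses give $q(x)\to0$ as $x\to K$.
\item If $q\not\equiv0$, the points of an invariant interval near which $q$ approaches its supremum form a compact invariant set missing $K$. Each end of the gap of this set around $K$ must almost surely jump across the whole gap.
\item By the Intermediate Value Theorem, no control above $\underline\beta_*$ allows these two jumps.
\end{enumerate}
Thus, away from $K$, only a single step of \eqref{eq:stoch} is examined. Coppel's theorem, variable deterministic controls, entrance times and random moments are not used. From probability we need Fubini's Theorem, Fatou's Lemma and the Law of Large Numbers.

The ingredients have known sources. The first observation is the argument of \cite{BR}, see also \cite{HM}, shortened by the familiar device of taking a supremum of random products, as in \cite[Lemma 2.2]{DK}. The maximum principle for harmonic functions of Markov chains is classical, and attraction probabilities are treated as semicontinuous harmonic functions by Deroin and Kleptsyn \cite[Theorem A]{DK}. Looking at adjacent points of an invariant set which move in opposite directions is customary in proofs of Sharkovsky's theorem. The intermediate value argument appears in the proof of \cite[Lemma 7]{BR}, which follows Cull \cite{Cull81}. Our contribution is to combine them so that the deterministic convergence theory becomes unnecessary.

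Section~\ref{sec:as} lists the assumptions, and Section~\ref{sec:det} contains the one deterministic fact needed for the main theorem. That theorem is stated in Section~\ref{subsec:main}. In Section~\ref{subsec:schw} we recover, in a slightly more general form, the results \cite[Theorems 4 and 5]{BR} on unimodal maps with a negative Schwarzian derivative. An example and a discussion follow in Sections~\ref{sec:ex} and~\ref{sec:concl}. The proofs are collected in the Appendix, where Sections~\ref{pf:cross}--\ref{pf:main} make up the whole proof of the main theorem. Statements of \cite{BR} are numbered as in its arXiv version.

\section{Assumptions and Auxiliary Functions}
\label{sec:as}

We write ``a.s.'' for ``almost surely'' and ``i.i.d.'' for ``independent and identically distributed''.

\subsection{Assumptions on the noise and on $f$}

\begin{assumption}
\label{as:noise}
The random variables $\xi_n$, $n\in\mathbb N$, are i.i.d. with $|\xi_n|\le1$, and $0\le\ell\le\alpha$, $\alpha+\ell<1$.
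\end{assumption}

The controls $\beta_n=\alpha+\ell\xi_n$ therefore lie in $[0,\alpha+\ell]\subset[0,1)$. We use the Law of Large Numbers in its strong form: the averages of i.i.d. integrable random variables converge a.s. to their common mean \cite{Shiryaev}.

\begin{assumption}
\label{as:f}
The function $f:[0,\infty)\to[0,\infty)$ is continuous, and there is $K>0$ such that $f(x)>x$ on $(0,K)$ and $0<f(x)<x$ on $(K,\infty)$.
\end{assumption}

By continuity, $f(K)=K$. As in \cite{BR}, put
\[
f_m:=\max_{[0,K]}f,\qquad f_m^2:=\min_{[K,f_m]}f .
\]

\subsection{The controlled map and the probability of non-convergence}

Let $G(\beta,x):=(1-\beta)f(x)+\beta x$ and $G^2(\beta,x):=G(\beta,G(\beta,x))$, so that \eqref{eq:stoch} reads $x_n=G(\beta_n,x_{n-1})$. Since $G(\beta,x)-x=(1-\beta)(f(x)-x)$, for $0\le\beta<b<1$ we have
\begin{equation}
\label{eq:order}
\begin{aligned}
&x<G(b,x)<G(\beta,x)\le f(x), && 0<x<K,\\
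&x>G(b,x)>G(\beta,x)\ge f(x), && x>K.
\end{aligned}
\end{equation}
For $x>0$ define
\[
q(x):=\mathbb P\{\text{the solution of \eqref{eq:stoch} with $x_0=x$ does not tend to $K$}\}.
\]
Clearly $q(K)=0$. Each $x_n$ is a continuous function of $(x_0,\beta_1,\dots,\beta_n)$, and the sequence $(\beta_2,\beta_3,\dots)$ is independent of $\beta_1$ and has the law of $(\beta_1,\beta_2,\dots)$. Hence, by Fubini's Theorem, $q$ is a Borel function and
\begin{equation}
\label{eq:harm}
q(x)=\mathbb E\,q\bigl(G(\beta_1,x)\bigr),\quad x>0.
\end{equation}

\section{The threshold of the deterministic equation}
\label{sec:det}

The threshold introduced in \cite{BR} is $\underline\beta_*:=\inf\mathcal S$, where
\begin{equation}
\label{def:S}
\mathcal S:=\bigl\{\beta\in(0,1):\ G^2(\beta,x)>x \text{ on } (f_m^2,K),\ \ G^2(\beta,x)<x \text{ on } (K,f_m)\bigr\}.
\end{equation}
We set $\underline\beta_*:=1$ if $\mathcal S$ is empty.

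\begin{remark}
In \cite[(13)]{BR} the two inequalities in \eqref{def:S} are printed in the opposite direction. This is a misprint: the direction above is the one in Lemma 1, in Remark 1 and in the proof of Lemma 7 of that paper.
\end{remark}

We call $(u,v)$ a \emph{crossing pair} for a control $b\in[0,1)$ if
\[
0<u<K<v,\qquad G(b,u)\ge v,\qquad G(b,v)\le u .
\]

\begin{lemma}
\label{lem:cross}
Let Assumption~\ref{as:f} hold. If $b\in[0,1)$ has a crossing pair, then $b\le\underline\beta_*$.
\end{lemma}

\section{Global stability under noisy control}
\label{sec:stoch}

\subsection{From local to global stability}
\label{subsec:main}

The passage from local to global stability rests on the next lemma, which requires no regularity of $f$ beyond continuity.

\begin{lemma}
\label{lem:max}
Let Assumptions~\ref{as:noise} and~\ref{as:f} hold, and let $q(x)\to0$ as $x\to K$. If $q(x_0)>0$ for some $x_0>0$, then there is a nonrandom $(u,v)$ which is a.s. a crossing pair for $\beta_1$.
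\end{lemma}

We turn to the local hypotheses, which are conditions (15)--(18) of \cite{BR}. Suppose that, for some $\theta\in(0,K)$ and positive constants $a_1,a_2,L^-,L^+$,
\begin{equation}
\label{cond:slopes}
a_1t<f(K-t)-K\le L^-t,\qquad a_2t<K-f(K+t)\le L^+t,\qquad 0<t<\theta .
\end{equation}
With $\mathcal L^\pm(\beta):=(1-\beta)L^\pm-\beta$, the control is required to satisfy
\begin{equation}
\label{cond:control}
\alpha+\ell\le\min\left\{\frac{a_1}{a_1+1},\frac{a_2}{a_2+1}\right\},\qquad
\mathbb E\ln\bigl|\mathcal L^-(\beta_1)\mathcal L^+(\beta_1)\bigr|<0 .
\end{equation}

\begin{lemma}
\label{lem:loc}
Let Assumptions~\ref{as:noise}, \ref{as:f} and conditions \eqref{cond:slopes}, \eqref{cond:control} hold. Then $q(x)\to0$ as $x\to K$.
\end{lemma}

The three lemmas give the main theorem of Braverman and Rodkina.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:noise}, \ref{as:f} and conditions \eqref{cond:slopes}, \eqref{cond:control} hold, and let
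\begin{equation}
\label{cond:glob}
\mathbb P\{\alpha+\ell\xi_1>\underline\beta_*\}>0 .
\end{equation}
Then, for every $x_0>0$, the solution of \eqref{eq:stoch} tends to $K$ a.s.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 3]{BR}. There it is assumed that $0<\alpha<\underline\beta_*$, that $\underline\beta_*-\alpha<\ell<\min\{\alpha,1-\alpha\}$, and that $\mathbb P\{\xi_1>1-\varepsilon\}>0$ for all $\varepsilon>0$. The restrictions on $(\alpha,\ell)$ in Assumption~\ref{as:noise} follow, and \eqref{cond:glob} holds because $(\underline\beta_*-\alpha)/\ell<1$.
\end{remark}

\subsection{Unimodal maps with a negative Schwarzian derivative}
\label{subsec:schw}

The maps considered in \cite[Theorems 4 and 5]{BR} satisfy the following assumption.

\begin{assumption}
\label{as:schw}
The function $f$ satisfies Assumption~\ref{as:f}. For some $c\in(0,K)$, it is nondecreasing on $[0,c]$ and three times differentiable on $(c,\infty)$, with
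\[
f'<0\quad\text{and}\quad Sf:=\frac{f'''}{f'}-\frac32\left(\frac{f''}{f'}\right)^2\le0\quad\text{on }(c,\infty).
\]
Moreover, $L_0:=-f'(K)>1$.
\end{assumption}

Put
\[
\mathcal L_0(\beta):=(1-\beta)L_0-\beta,\qquad \alpha_0:=\frac{L_0-1}{L_0+1}.
\]
The derivative of $G(\beta,\cdot)$ at $K$ is $-\mathcal L_0(\beta)$. As $\mathcal L_0$ decreases and $\mathcal L_0(\alpha_0)=1$, the equilibrium of \eqref{eq:det} is unstable for $\alpha<\alpha_0$. The next lemma takes the place of Lemma~\ref{lem:cross}. It is a version of the result of Liz and Franco \cite{LF}. We prove it directly by comparing $f$ with a linear fractional function, a technique known from \cite{Cull07,LPRTT}.

\begin{lemma}
\label{lem:schw}
Let Assumption~\ref{as:schw} hold. If $b\in[0,1)$ has a crossing pair, then $b\le\alpha_0$.
\end{lemma}

Consequently, for these maps a negative Lyapunov exponent at $K$ is all that has to be checked.

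\begin{theorem}
\label{thm:schw}
Let Assumptions~\ref{as:noise} and~\ref{as:schw} hold, and let
\begin{equation}
\label{cond:lyap}
-\infty\le\mathbb E\ln|\mathcal L_0(\alpha+\ell\xi_1)|<0 .
\end{equation}
Then, for every $x_0>0$, the solution of \eqref{eq:stoch} tends to $K$ a.s.
\end{theorem}

This covers both alternatives of \cite[Theorem 4]{BR}. The first is \eqref{cond:lyap} with an extra restriction making $\mathcal L_0(\beta_1)$ positive. The second, $\mathbb E\ln\max\{(1-\beta_1)L_0,\beta_1\}<0$, implies \eqref{cond:lyap} since $|\mathcal L_0(\beta)|\le\max\{(1-\beta)L_0,\beta\}$.

Finally, noise allows a mean control below $\alpha_0$. In \cite[Theorem 5]{BR} this is shown for symmetric distributions which are continuous or discrete. The perturbation argument given for Bernoulli noise in \cite[Remark 2]{BR} in fact works whenever the mean is zero.

\begin{theorem}
\label{thm:lower}
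Let Assumption~\ref{as:schw} hold, and let $\xi_n$ be i.i.d. with $|\xi_n|\le1$, $\mathbb E\xi_1=0$ and $\mathbb P\{\xi_1\ne0\}>0$. Fix $\ell$ with $0<\ell<\min\{\alpha_0,1/(L_0+1)\}$. Then every $\alpha<\alpha_0$ close enough to $\alpha_0$ satisfies \eqref{cond:lyap} and
\begin{equation}
\label{eq:range}
\ell<\alpha,\qquad \alpha_0<\alpha+\ell<\frac{L_0}{L_0+1}.
\end{equation}
For such $\alpha$ and every $x_0>0$, the solution of \eqref{eq:stoch} tends to $K$ a.s.
\end{theorem}

\section{An example}
\label{sec:ex}

\begin{example}
The Ricker map $f(x)=xe^{r(1-x)}$ has $K=1$, $c=1/r$, $L_0=r-1$ and
\[
Sf(x)=-\frac{r^2\bigl[2+(rx-2)^2\bigr]}{2(rx-1)^2},
\]
so Assumption~\ref{as:schw} holds for $r>2$. Let $r=7/2$, which gives $\alpha_0=3/7$. For $\alpha=5/14$ we have $\mathcal L_0(\alpha)=5/4$, and $K$ is unstable for \eqref{eq:det}.

Now take $\ell=2/7$ and a non-symmetric noise with zero mean, equal to $1$ with probability $1/3$ and to $-1/2$ with probability $2/3$. The corresponding values of $\mathcal L_0(\beta_1)$ are $1/4$ and $7/4$, so
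\[
\mathbb E\ln\mathcal L_0(\beta_1)=\frac13\ln\frac{49}{64}<0 .
\]
By Theorem~\ref{thm:schw}, every positive solution of \eqref{eq:stoch} tends to $1$ a.s.
\end{example}

\section{Conclusions and Discussion}
\label{sec:concl}

The argument can be summed up in two points.
\begin{enumerate}
\item Under Assumptions~\ref{as:noise} and~\ref{as:f}, once $q(x)\to0$ as $x\to K$, almost sure global convergence can fail only if almost all values of the control share a crossing pair (Lemma~\ref{lem:max}).
\item There are no crossing pairs above $\underline\beta_*$, nor, under Assumption~\ref{as:schw}, above $\alpha_0$. With the local estimates, this gives Theorems 3--5 of \cite{BR}. The other results of that paper are neither used nor reproved here.
\end{enumerate}
The method leaves the following questions.
\begin{itemize}
\item Being a proof by contradiction, it gives no estimate of the time a solution needs to reach a neighbourhood of $K$. Is there a quantitative form of Lemma~\ref{lem:max}?
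\item The construction of the invariant set works for continuous i.i.d. random maps of any compact metric space, while the gap argument uses the order of the real line. What should replace crossing pairs for systems such as the one in \cite{BRplanar}?
\end{itemize}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cross}}
\label{pf:cross}

Let $(u,v)$ be a crossing pair for $b$, and let $0<\beta<b$. By \eqref{eq:order},
\[
v<G(\beta,u)\le f(u)\le f_m,\qquad\text{and hence}\qquad f_m^2\le f(v)\le G(\beta,v)<u .
\]
Since $G(\beta,K)=K<v<G(\beta,u)$, there is $z\in(u,K)\subset(f_m^2,K)$ with $G(\beta,z)=v$. Then $G^2(\beta,z)=G(\beta,v)<u<z$, so $\beta\notin\mathcal S$. Therefore $\underline\beta_*\ge b$. \qed

\subsection{Proof of Lemma~\ref{lem:max}}
\label{pf:max}

Put $d_2:=\max\{x_0,f_m\}$, $d_1:=\min\{x_0,\min_{[K,d_2]}f\}>0$ and $I:=[d_1,d_2]$. We have $x\le f(x)\le d_2$ on $[d_1,K]$ and $d_1\le f(x)\le x$ on $[K,d_2]$. So $f$, and with it every $G(\beta,\cdot)$, maps $I$ into itself.

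Let $m:=\sup_Iq\ge q(x_0)>0$, and let
\[
M:=\bigcap_{j\ge1}\overline{\{y\in I:\ q(y)>m-1/j\}}
\]
be the set of limits of convergent sequences $y_k\in I$ with $q(y_k)\to m$. As a nested intersection of nonempty compact sets, $M$ is nonempty and compact. Since $q(y)\to0=q(K)$ as $y\to K$, it does not contain $K$.

Take $x\in M$ and $y_k\in I$ with $y_k\to x$, $q(y_k)\to m$. The random variables $Z_k:=m-q(G(\beta_1,y_k))$ are nonnegative, and $\mathbb EZ_k=m-q(y_k)\to0$ by \eqref{eq:harm}. Fatou's Lemma gives $\liminf_kZ_k=0$ a.s. As $G(\beta_1,y_k)\to G(\beta_1,x)$, we obtain
\begin{equation}
\label{eq:inv}
\mathbb P\{G(\beta_1,x)\in M\}=1\quad\text{for each } x\in M .
\end{equation}

By \eqref{eq:order}, points to the right of $K$ move strictly to the left, and points to the left of $K$ move strictly to the right. So \eqref{eq:inv} forces $\min M<K<\max M$. Let $u<K<v$ be the points of $M$ nearest to $K$ on either side. Almost surely, $G(\beta_1,u)$ is a point of $M$ greater than $u$, hence at least $v$, and $G(\beta_1,v)$ is a point of $M$ less than $v$, hence at most $u$. \qed

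\subsection{Proof of Lemma~\ref{lem:loc}}
\label{pf:loc}

For $\beta\in[0,\alpha+\ell]$, the first condition in \eqref{cond:control} gives $(1-\beta)a_i-\beta\ge0$, $i=1,2$. Multiplying \eqref{cond:slopes} by $1-\beta$ and subtracting $\beta t$, we get
\begin{equation}
\label{eq:step}
0<G(\beta,K-t)-K\le\mathcal L^-(\beta)t,\qquad 0<K-G(\beta,K+t)\le\mathcal L^+(\beta)t,\qquad 0<t<\theta .
\end{equation}
In particular, $\mathcal L^\pm$ are positive on $[0,\alpha+\ell]$, so their logarithms are bounded there. Let $\Pi_0:=1$, and let $\Pi_n$ be the larger of the two alternating products of $n$ factors
\[
\mathcal L^-(\beta_1)\mathcal L^+(\beta_2)\mathcal L^-(\beta_3)\cdots,\qquad
\mathcal L^+(\beta_1)\mathcal L^-(\beta_2)\mathcal L^+(\beta_3)\cdots .
\]
The Law of Large Numbers, applied separately to the odd and to the even factors of each product, yields
\[
\frac1n\ln\Pi_n\to\frac12\,\mathbb E\ln\bigl[\mathcal L^-(\beta_1)\mathcal L^+(\beta_1)\bigr]<0\quad\text{a.s.}
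\]
Hence, a.s., $\Pi_n\to0$ and $R:=\sup_{n\ge0}\Pi_n<\infty$. Note that $R$ does not depend on $x_0$.

If $0<R|x_0-K|<\theta$, induction based on \eqref{eq:step} shows that the solution changes sides of $K$ at every step and that $|x_n-K|\le\Pi_n|x_0-K|<\theta$ for all $n$. Therefore
\[
q(x)\le\mathbb P\{R|x-K|\ge\theta\}\to0\quad\text{as } x\to K,
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

Suppose that $q(x_0)>0$. By Lemmas~\ref{lem:loc} and~\ref{lem:max}, the control $\beta_1$ a.s. has a crossing pair. Lemma~\ref{lem:cross} then gives $\beta_1\le\underline\beta_*$ a.s., contrary to \eqref{cond:glob}. \qed

\subsection{Proof of Lemma~\ref{lem:schw}}

On $(c,\infty)$ the function $w:=(-f')^{-1/2}$ satisfies $w''=-\frac12w\,Sf\ge0$, so it lies above its tangent at $K$:
\[
w(K+t)\ge L_0^{-1/2}(1+kt),\qquad k:=w'(K)/w(K).
\]
Thus $|f'(K+t)|\le L_0(1+kt)^{-2}$ whenever $K+t>c$ and $1+kt>0$. Integration from $0$ to $t$ gives
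\begin{equation}
\label{eq:mobius}
(1+kt)\,|f(K+t)-K|\le L_0|t|,\qquad K+t\ge c,
\end{equation}
the inequality being trivial when $1+kt\le0$.

Let $(u,v)$ be a crossing pair for $b$. If $u<c$, then $(c,v)$ is also a crossing pair, because $G(b,\cdot)$ is nondecreasing on $[0,c]$. So we may assume $u\ge c$. With $p:=K-u$ and $s:=v-K$, the crossing inequalities become
\[
(1-b)\bigl(f(u)-K\bigr)\ge s+bp,\qquad (1-b)\bigl(K-f(v)\bigr)\ge p+bs .
\]
Combining them with \eqref{eq:mobius} for $t=-p$ and $t=s$, we find
\[
\frac1p-k\le\frac{(1-b)L_0}{s+bp},\qquad \frac1s+k\le\frac{(1-b)L_0}{p+bs}.
\]
We add these inequalities and use $(s+bp)(p+bs)=(1+b)^2ps+b(p-s)^2\ge(1+b)^2ps$:
\[
\frac{p+s}{ps}\le\frac{(1-b)L_0(1+b)(p+s)}{(s+bp)(p+bs)}\le\frac{(1-b)L_0}{1+b}\cdot\frac{p+s}{ps}.
\]
Hence $1+b\le(1-b)L_0$, that is, $b\le\alpha_0$. \qed

\subsection{Proof of Theorem~\ref{thm:schw}}

By \eqref{cond:lyap} and monotone convergence, $\mathbb E\ln(|\mathcal L_0(\beta_1)|+\varepsilon)<0$ for some $\varepsilon>0$. Choose $\theta\in(0,K)$ so that $|f(x)-K+L_0(x-K)|\le\varepsilon|x-K|$ for $|x-K|<\theta$. Then
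\[
|G(\beta,x)-K|\le\bigl(|\mathcal L_0(\beta)|+\varepsilon\bigr)|x-K|,\qquad |x-K|<\theta,\quad\beta\in[0,1).
\]
By the Law of Large Numbers, $\Pi_n:=\prod_{i=1}^n(|\mathcal L_0(\beta_i)|+\varepsilon)\to0$ a.s., so $R:=\sup_{n\ge0}\Pi_n$ is a.s. finite. If $R|x_0-K|<\theta$, induction gives $|x_n-K|\le\Pi_n|x_0-K|<\theta$ for all $n$. As in Section~\ref{pf:loc}, it follows that $q(x)\to0$ as $x\to K$.

If $q(x_0)>0$ for some $x_0>0$, Lemmas~\ref{lem:max} and~\ref{lem:schw} give $\beta_1\le\alpha_0$ a.s. Then $\mathcal L_0(\beta_1)\ge1$ a.s., contrary to \eqref{cond:lyap}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The random variable $\mathcal L_0(\alpha_0+\ell\xi_1)=1-(L_0+1)\ell\xi_1$ is bounded, and is at least $1-(L_0+1)\ell>0$. Since $\ln(1+t)<t$ for $t>-1$, $t\ne0$, we get
\[
\mathbb E\ln\mathcal L_0(\alpha_0+\ell\xi_1)<-(L_0+1)\ell\,\mathbb E\xi_1=0 .
\]
By bounded convergence, $\mathbb E\ln\mathcal L_0(\alpha+\ell\xi_1)$ is continuous in $\alpha$ near $\alpha_0$. The strict inequalities in \eqref{cond:lyap} and \eqref{eq:range} hold at $\alpha=\alpha_0$, and therefore for all nearby $\alpha$. By \eqref{eq:range}, Assumption~\ref{as:noise} is satisfied, and Theorem~\ref{thm:schw} applies. \qed

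\end{document}
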